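\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rf}{\mathsf{R}}
\newcommand{\Vf}{\mathsf{V}}
\newcommand{\err}{v_{\mathrm{err}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\APre}{\mathit{APre}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{Quantifying Masking Fault-Tolerance under Prefix-Independent Fairness: Fixed Points and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Masking Fault-Tolerance under Prefix-Independent Fairness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Castro, D'Argenio, Putruele and Demasi measure the fault-tolerance of a probabilistic system by the expected number of milestones collected in a game against a fair Refuter. Their theorem covers one notion of fairness and systems that fail almost surely. We treat all finite probabilistic transition systems with rational probabilities, and every prefix-independent Borel fairness assumption. The game is determined, and its possibly infinite value is the least fixed point of a functional in which fairness enters only through an almost-sure reachability operator. Using the recent polynomial-time algorithm for maximum-norm contractions, we compute the value exactly in polynomial time, given an oracle for that operator. No oracle is needed for the original notion of fairness, for weak fairness of actions, or for strong fairness of the implementation's actions. If the specification's actions are strongly fair as well, deciding whether the value exceeds a threshold is NP-complete, already for a fixed five-state specification. Except for those on strong fairness of actions, the results also hold for a version of the game that abstracts from internal steps.
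\end{abstract}

\section{Introduction}

A fault-tolerance mechanism is judged by how much useful work a system completes before a fault becomes visible. The answer depends on the probabilities of the faults, and also on what is assumed about the environment. An environment that may postpone every request forever makes every mechanism look useless. A quantitative theory of fault-tolerance therefore needs a fairness assumption, and different applications call for different ones.

Castro, D'Argenio, Putruele and Demasi~\cite{source} developed such a theory for \emph{masking} fault-tolerance. A Refuter plays transitions of a specification or of a faulty implementation. A Verifier answers in the other system and couples the two distributions. The measure is the expected number of designated events, called milestones, that occur before the Verifier runs out of answers. Their main result~\cite[Thm.~6]{source} states that this game is determined for memoryless strategies, and that its value is the greatest fixed point of a Bellman functional. The restriction on strategies was later lifted in~\cite{express}.

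Three limitations remain in both versions. First, the game must fail almost surely, which excludes an implementation that can be permanently repaired. Second, only one notion of fairness is allowed: whenever a pair of states recurs, every move available at that pair must recur. The usual weak and strong fairness of \emph{actions} are not covered. Third, the value is approached by an iteration that starts from an upper bound, and the complexity of computing it is left open.

We address all three. More specifically, we attach to a fairness assumption a closure operator on sets of vertices. The closure of $E$ consists of the vertices from which the Verifier can ensure, with probability one, that the play visits $E$ or is unfair. We prove that the value depends on the assumption only through this operator. For strong fairness of actions, the complexity then turns on which system the assumption constrains. A coupling cannot change the marginal behaviour of the implementation, so fairness of the implementation can be analysed in the implementation alone. Fairness of both systems forces the Refuter to hand choices to the Verifier, and this makes the problem hard.

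In summary, for finite systems with rational probabilities,
(1)~we prove determinacy and a least fixed point characterization for every prefix-independent Borel fairness assumption, with no hypothesis on failure;
(2)~we compute the exact value in polynomial time with an oracle for the closure;
(3)~we compute the closure in polynomial time for a class that includes the fairness of~\cite{source} and weak fairness of actions; and
(4)~we obtain the same results for a weak masking game, a direction proposed in~\cite{source} (Secs.~\ref{sec:games} and~\ref{sec:value}).
For the original game we further show that
(5)~strong fairness of the implementation's actions admits a polynomial-time algorithm, whereas
(6)~strong fairness of all actions makes the threshold problem NP-complete (Sec.~\ref{sec:strong}).
Our algorithms for computing values call the contraction algorithm of the preprint~\cite{openai}. The results in (1), (3) and (6) do not depend on it. All proofs are in the Appendix.

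\section{Preliminaries}

We write $\Delta_s$ for the Dirac distribution at $s$. A \emph{probabilistic transition system} (PTS) consists of states, actions, an initial state, and transitions $s\xrightarrow{a}\mu$, where $\mu$ is a distribution on states. Every state has a transition. All PTSs in this paper are finite, with rational probabilities written in binary. A \emph{scheduler} selects transitions, possibly at random and depending on the past. A \emph{coupling} of $\mu$ and $\mu'$ is a joint distribution with marginals $\mu$ and $\mu'$.

An \emph{arena} has a finite set $V=V_\Rf\uplus V_\Vf$ of $n$ vertices, owned by the Refuter and the Verifier. Each vertex $v$ has a nonempty set $K(v)$ of \emph{moves}, which are distributions on $V$. If $v\in V_\Rf$, then $K(v)=\{\Delta_y\mid y\in\Post(v)\}$ for a set $\Post(v)$ of successors. If $v\in V_\Vf$, then $K(v)$ is a set of Dirac distributions or a polytope, given as a coordinate projection of a rational polyhedron $\{z\ge0\mid Bz=b\}$. There is a reward function $r:V\to\mathbb N$ that vanishes on $V_\Rf$.

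Let $K^\circ(v)$ be the finite set of \emph{extreme} moves: the listed Dirac distributions, or the extreme points of the polytope. Each such point is the projection of a vertex of the polyhedron. By Cramer's rule, we can therefore compute in polynomial time an integer $D\ge2$ such that $r\le D$ and the entries of each extreme move have a common denominator at most $D$.

At a vertex $v_k$ its owner picks $w_k\in K(v_k)$, and $v_{k+1}$ is drawn from $w_k$. A \emph{strategy} maps each history $v_0w_0\dots v_k$ ending at a vertex of its player to a countably supported distribution on $K(v_k)$. We use $\sigma$ for Verifier strategies and $\pi$ for Refuter strategies, and call $\sigma$ \emph{extreme} if it plays only extreme moves. Strategies $\sigma,\pi$ and a start vertex $v$ induce a measure $\Pb^{\sigma,\pi}_v$ on \emph{traces} $\rho=v_0v_1\dots$, with expectation $\Ex^{\sigma,\pi}_v$. We write $\Inf(\rho)$ for the set of vertices that occur infinitely often, $\Diamond E$ for ``$E$ is visited'', and $\Box\Diamond E$ for ``$E$ is visited infinitely often''. A set $W\subseteq V^\omega$ is \emph{prefix-independent} if $\rho\in W\Leftrightarrow v\rho\in W$ for all $v$ and $\rho$. A \emph{Streett} condition is a conjunction of implications $\Box\Diamond E_i\Rightarrow\Box\Diamond E'_i$, and a \emph{Rabin} condition is the complement of one.

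We use three known results.

\begin{description}
\item[Fact A \cite{tail}, building on \cite{chatterjee,martin}.] Consider an arena with finitely many moves and a prefix-independent Borel set $W$. The game in which one player maximizes and the other minimizes the probability of $W$ is determined, and both players have optimal strategies. Moreover, either the Refuter ensures $W$ almost surely from every vertex, or the Verifier ensures its complement almost surely from some vertex.

\item[Fact B {\cite[Thm.~8]{openai}}, see also {\cite[Thm.~4.1]{fearnley}}.] Given evaluation access to a map $F:[0,1]^n\to[0,1]^n$ that contracts the maximum norm by a factor $1-\gamma$, a rational $z$ with $\|F(z)-z\|_\infty\le\varepsilon$ can be found deterministically in time polynomial in $n$, $\log(1/\gamma)$ and $\log(1/\varepsilon)$, apart from the cost of the evaluations.

\item[Fact C \cite{baier,rabin,emerson}.] In an arena with finitely many moves, a player who can win a Rabin condition almost surely can do so with a pure memoryless strategy. The same holds for sure winning in non-stochastic games. In a Markov decision process, the states from which a Streett condition can be met almost surely, or with positive probability, are computable in polynomial time.
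\end{description}

\section{Masking Games with Fairness Assumptions}\label{sec:games}

\subsection{The games.}

Let $A$ be a specification with actions $\Sigma$, and let $A'$ be an implementation with actions $\Sigma\uplus\mathcal F$, where $\mathcal F$ is the set of faults. A \emph{label} is an action marked with a side: $a^1$ for the specification and $a^2$ for the implementation. Fix a set $\mathcal M$ of labels of side~2, the \emph{milestones}.

\begin{definition}[\cite{source}]
The \emph{masking game} of $A$ and $A'$ is the following arena.
\begin{enumerate}
\item The Refuter owns the pairs $(s,s')$ of states and a vertex $\err$, whose only successor is itself. The successors of $(s,s')$ are the \emph{challenges} $(s,s',a^1,\mu)$ with $s\xrightarrow{a}\mu$ and $(s,s',a^2,\mu')$ with $s'\xrightarrow{a}\mu'$.
\item From a challenge the Verifier moves to an \emph{answer} $(s,s',\mu,\mu')$. The missing distribution comes from an $a$-transition of the other state, or is $\Delta_s$ if $a\in\mathcal F$. If there is no answer, she moves to $\err$.
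\item At an answer, the Verifier's moves are the couplings of $\mu$ and $\mu'$.
\end{enumerate}
Challenges with a label in $\mathcal M$ have reward $1$, and all other vertices have reward $0$. The initial vertex $v_{\mathrm{in}}$ is the pair of initial states.
\end{definition}

In~\cite{source} the answer and the coupling are chosen in a single step. Splitting this step changes nothing, since the Verifier makes both choices. A trace \emph{fails} if it visits $\err$.

To abstract from an internal action $\tau\in\Sigma$, we use weak combined transitions. Write $s\overset{a}{\Longrightarrow}\mu$ if some scheduler that is allowed to stop, started in $s$, almost surely stops after a path labelled $\tau^*a\tau^*$ (or $\tau^*$ when $a=\tau$), with final state distributed as $\mu$.

\begin{definition}
The \emph{weak masking game} differs from the masking game only at challenges with $a\notin\mathcal F$. The moves at $(s,s',a^1,\mu)$ are all couplings of $\mu$ with some $\mu'$ such that $s'\overset{a}{\Longrightarrow}\mu'$. If there are none, the only move is $\Delta_{\err}$. Side~2 is symmetric.
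\end{definition}

The set $\{\mu'\mid s'\overset{a}{\Longrightarrow}\mu'\}$ is the projection of a flow polyhedron of polynomial size~\cite{turrini}. Adding the linear constraints that define a coupling shows that the weak game is also an arena of polynomial size.

\subsection{Fairness.}

\begin{definition}
A \emph{fairness assumption} is a prefix-independent Borel set $\Phi\subseteq V^\omega$. A strategy $\pi$ is \emph{fair from $v$} if $\Pb^{\sigma,\pi}_v(\Phi)=1$ for every $\sigma$. The set of these strategies is $\Pi_\Phi(v)$.
\end{definition}

The payoff of a trace is $f(\rho)=\sum_k r(v_k)\in[0,\infty]$. The Verifier maximizes its expectation, and the Refuter minimizes it using fair strategies. An infimum or minimum over the empty set is $\infty$, and $0\cdot\infty=0$.

A label is \emph{enabled} at a Refuter vertex if a successor carries it, and it is \emph{played} when such a successor is visited. No label is enabled at $\err$. Our main examples are the following.
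\begin{itemize}
\item \emph{Vertex fairness}, the notion of~\cite{source,express}: $\Post(v)\subseteq\Inf(\rho)$ for all $v\in\Inf(\rho)\cap V_\Rf$.
\item \emph{Weak action fairness}: a label enabled at all but finitely many of the Refuter's turns is played infinitely often.
\item \emph{Strong action fairness}: a label enabled infinitely often is played infinitely often.
\item \emph{Strong fairness of the implementation}: the same, for labels of side~2 only.
\end{itemize}

\begin{example}\label{ex}
Let $A$ be a single state with a \texttt{tick} loop. In $A'$ a component is exposed (state $0$, initial), shielded (state $1$), or replaced by a reliable one (state $2$). A \texttt{tick} swaps $0$ and $1$ and fixes $2$. The only fault, which is also the only milestone, leads from $0$ to $\frac12\Delta_0+\frac12\Delta_2$. This game never fails. Under vertex fairness the Refuter must repeat the fault until state $2$ is reached, so the value is $2$. Under weak action fairness he may tick forever, so the value is $0$.
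\end{example}

\section{Quantifying Fault Tolerance without Almost-Sure Failure}\label{sec:value}

The theorems of this section hold for every arena, and hence for both masking games.

\subsection{A characterization as a least fixed point.}

For $x\in[0,\infty]^V$ put $w\cdot x=\sum_y w(y)x(y)$. The Bellman functional is
\[
Lx(v)=\begin{cases}\min_{y\in\Post(v)}x(y)&\text{if }v\in V_\Rf,\\
r(v)+\max_{w\in K^\circ(v)}w\cdot x&\text{if }v\in V_\Vf.\end{cases}
\]
The functional of~\cite{source} is $\min(u,Lx)$, set to $0$ at $\err$, where $u$ is an upper bound on the values. At the initial vertex of Example~\ref{ex}, its least fixed point is $0$ and its greatest is $u$, whatever $u$ is. So neither describes the value under vertex fairness. We add a second operator.

\begin{definition}
The \emph{closure} $\Cl(E)$ of $E\subseteq V$ is the set of vertices $v$ for which some $\sigma$ satisfies $\Pb^{\sigma,\pi}_v(\Diamond E\cup\neg\Phi)=1$ for all $\pi$. Define
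\[
Ix(v)=\max_{E:\;v\in\Cl(E)}\ \min_{y\in E}x(y),\qquad Tx=\max(Lx,Ix).
\]
\end{definition}

The operator $I$ expresses that, if the Verifier can force every fair Refuter into $E$, then she gets at least the least value in $E$. The closure is monotone, satisfies $E\subseteq\Cl(E)$, and does not depend on the rewards. The functional $T$ is monotone and continuous on $[0,\infty]^V$, so it has a least fixed point $\mu T=\lim_k T^k(0)$.

\begin{theorem}\label{thm:main}
For every arena, fairness assumption $\Phi$ and vertex $v$,
\[
\sup_\sigma\inf_{\pi\in\Pi_\Phi(v)}\Ex^{\sigma,\pi}_v[f]
=\inf_{\pi\in\Pi_\Phi(v)}\sup_\sigma\Ex^{\sigma,\pi}_v[f]=\mu T(v).
\]
The Verifier has an extreme strategy that is optimal from every vertex. The Refuter has a strategy that is fair and optimal from every vertex of finite value.
\end{theorem}

We denote this value by $\val_\Phi(v)$, or by $\val(v)$. No upper bound $u$ is needed to define it, and two assumptions with the same closure give the same value for all rewards.

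Under the hypotheses of~\cite[Thm.~6]{source} we recover the measure defined there.

\begin{corollary}\label{cor:source}
Let $\Phi$ be vertex fairness. Suppose that the masking game fails almost surely from $v_{\mathrm{in}}$ for all memoryless $\sigma$ and all fair memoryless $\pi$. Restrict the game to the vertices reachable from $v_{\mathrm{in}}$. Then $\val$ is finite, and it is the greatest fixed point of the functional of~\cite{source} for every real $u\ge\max_v\val(v)$.
\end{corollary}

\subsection{Computing the exact value.}

Iterating $T$ need not terminate, and it does not reveal which values are infinite. Instead we cap and discount $T$ using a single real parameter $N\ge2$:
\[
T_Nx=(1-1/N)\min(N,Tx).
\]
This map is a contraction. For large $N$, each coordinate of its fixed point is one rational function of $N$. A single $N$ of polynomial bit length then separates the finite values from the infinite ones and determines the finite ones.

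\begin{theorem}\label{thm:alg}
Let $H=(5D^2)^n$. For every fairness assumption, each finite value is a fraction whose numerator and denominator are at most $H$. Given an oracle for $E\mapsto\Cl(E)$, the vector $\val\in[0,\infty]^V$ can be computed exactly in deterministic polynomial time. The polynomial does not depend on $\Phi$.
\end{theorem}

\subsection{A symbolic computation of the closure.}

Let $\Lambda$ be a set of \emph{live edges} $(v,y)$ with $v\in V_\Rf$ and $y\in\Post(v)$, and let $G_1,\dots,G_k\subseteq V$. Consider the assumption
\begin{equation}\label{eq:phi}
\Phi=\bigwedge_{(v,y)\in\Lambda}(\Box\Diamond v\Rightarrow\Box\Diamond y)\ \wedge\ \bigwedge_{i=1}^k\Box\Diamond G_i .
\end{equation}
Vertex fairness makes all Refuter edges live. Weak action fairness has one set $G_i$ per label, consisting of the challenges with that label and the Refuter vertices where it is not enabled. Mixtures are allowed too, such as live faults together with weakly fair ordinary actions.

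We define two predecessor operators. A Verifier vertex is in $\Pre(Z)$ if it has a move supported in $Z$. It is in $\APre(Y,X)$ if it has a move supported in $Y$ that gives $X$ positive probability. Both tests are linear programs. A Refuter vertex $v$ is in $\Pre(Z)$ if $\Post(v)\subseteq Z$. It is in $\APre(Y,X)$ if $\Post(v)\subseteq Y$ and, in addition, $\Post(v)\subseteq X$ or a live edge leads from $v$ into $X$. With $G_0=V$, and with $\mu$ and $\nu$ denoting least and greatest fixed points, put
\[
\Psi(Y,X)=\bigcup_{i=0}^k\nu Z.\bigl(E\cup X\cup\APre(Y,X)\cup(\Pre(Z)\setminus G_i)\bigr).
\]

\begin{theorem}\label{thm:closure}
For an assumption of the form~\eqref{eq:phi}, $\Cl(E)=\nu Y.\mu X.\Psi(Y,X)$. Hence the closure and the exact values are computable in polynomial time.
\end{theorem}

In particular, the measure of~\cite{source} extends to all pairs of finite PTSs and can be computed exactly in polynomial time, without listing the vertices of any coupling polytope.

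\section{Strong Fairness of Actions}\label{sec:strong}

This section concerns the original masking game. Each round of a non-failing trace $\rho$ executes one transition of $A'$, whichever player chose it. Let $\mathrm{run}(\rho)$ be the sequence of these transitions. An $a$-transition of $A'$ is a \emph{milestone transition} if $a^2\in\mathcal M$.

\begin{definition}\label{def:sided}
A fairness assumption $\Phi$ is \emph{implementation-sided} if it contains all failing traces and there is a prefix-independent Borel set $\Theta$ of runs of $A'$ such that, for every non-failing trace $\rho$ of the game:
\begin{enumerate}
\item[(i)] if $\rho\in\Phi$ and $f(\rho)<\infty$, then $\mathrm{run}(\rho)$ is in $\Theta$ and has finitely many milestone transitions;
\item[(ii)] if all challenges of $\rho$ are on side~2 and $\mathrm{run}(\rho)\in\Theta$, then $\rho\in\Phi$.
\end{enumerate}
\end{definition}

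Strong fairness of the implementation is implementation-sided. Here $\Theta$ is the Streett condition saying that each action enabled infinitely often in $A'$ is taken infinitely often. For the last part of (i), a milestone action taken infinitely often is enabled infinitely often, so it is played on side~2 infinitely often and $f=\infty$. As a second example, if all milestones are faults, then ``$\rho$ fails or $\mathrm{run}(\rho)\in\Theta$'' is implementation-sided for every prefix-independent Borel $\Theta$.

For these assumptions, a one-player analysis of $A'$ suffices to deal with fairness.

\begin{theorem}\label{thm:sided}
Let $\Phi$ be implementation-sided. Let $Z$ be the set of states of $A'$ from which some scheduler almost surely produces a run in $\Theta$ without milestone transitions, and let $G=\{\err\}\cup\{(s,s')\mid s'\in Z\}$. Then
\[\val_\Phi(v_{\mathrm{in}})=\val_{\Box\Diamond G}(v_{\mathrm{in}}).\]
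If $\Theta$ is given as a Streett condition, and in particular under strong fairness of the implementation, this value is computable exactly in polynomial time.
\end{theorem}

Requiring strong fairness on side~1 as well changes the complexity.

\begin{theorem}\label{thm:np}
Under strong action fairness, deciding whether $\val(v_{\mathrm{in}})>q$ for a given rational $q\ge0$ is NP-complete. It is NP-hard to distinguish $\val(v_{\mathrm{in}})=0$ from $\val(v_{\mathrm{in}})\ge1$, even if all distributions are Dirac and $A$ is a fixed system with five states.
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, the oracle in Theorem~\ref{thm:alg} cannot be dispensed with, and the value under strong action fairness cannot be approximated within any factor in polynomial time.

\section{Related Work}

The closest works are~\cite{source,express}, from which we take the game and the measure. They build on~\cite{fair}, which treats finite total-reward games that stop under vertex fairness. Polytopal games without fairness are studied in~\cite{polytopal}. The idea of restricting play to extreme moves comes from these papers.

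Gimbert and Horn~\cite{tail} reduce the quantitative analysis of prefix-independent winning conditions to qualitative analysis, by a search that is exponential in the worst case. Doyen, Gaba and Guha~\cite{doyen} characterize expected values of bounded prefix-independent payoffs. Our construction of the Refuter's strategy follows the method of value classes used in these works and in~\cite{rabin}. Our payoff, however, is unbounded and not prefix-independent, and the number of extreme moves can be exponential. Correcting Bellman updates by qualitative information appears in~\cite{kelmendi} for reachability, and in the work of Phalakarn and Hasuo~\cite{phalakarn} for parity. The operator $I$ is in the same spirit. It is monotone and nonexpansive for every fairness assumption, which lets us apply~\cite{openai}.

The use of rational functions of the discount goes back to Blackwell~\cite{blackwell}. The formula in Theorem~\ref{thm:closure} adapts the live-edge fixed points of Banerjee et al.~\cite{banerjee} to polytopes of moves. The clause--literal game in the proof of Theorem~\ref{thm:np} is due to Emerson and Jutla~\cite{emerson}. The difficulty in embedding it is that the Refuter may move in either system. We handle this with a gadget inspired by Defender's forcing~\cite{jancar}.

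\section{Conclusions and Future Work}

For finite systems, the masking measure is well defined under every prefix-independent Borel fairness assumption, whether or not the system fails. It can be computed exactly in polynomial time under vertex fairness, weak action fairness and strong fairness of the implementation. Under strong fairness of all actions its threshold problem is NP-complete.

We have not implemented the algorithms, and iterating $T$ may be preferable in practice to the exact procedure. Two questions remain open here: whether Theorem~\ref{thm:sided} extends to the weak game, and how hard it is to decide finiteness of the value under strong action fairness.

\appendix
\section{Proofs of Properties}

Let $g_\Phi$, or simply $g$, be equal to $f$ on $\Phi$ and to $\infty$ outside $\Phi$. Prefix independence gives $g(v\rho)=r(v)+g(\rho)$. Norms of vectors are maximum norms. We often use the conditional Borel--Cantelli lemma: almost surely, an outcome occurs infinitely often if its conditional probability is infinitely often above a fixed positive constant.

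\begin{lemma}\label{lem:extreme}
There are maps $\sigma\mapsto\sigma^\circ$ and $\pi\mapsto\hat\pi$, with $\sigma^\circ$ extreme, such that $\Pb^{\sigma,\hat\pi}_v=\Pb_v^{\sigma^\circ,\pi}$ for all $\sigma,\pi,v$.
\end{lemma}

\begin{proof}
For each move $w\in K(v)$ fix a convex decomposition $w=\sum_{e\in K^\circ(v)}\lambda_{v,w}(e)\,e$. Consider the following process. At a Verifier vertex $v_k$, draw $w_k$ from $\sigma(v_0w_0\dots v_k)$, then $e_k$ from $\lambda_{v_k,w_k}$, then $v_{k+1}$ from $e_k$. At a Refuter vertex, draw $w_k=e_k$ from $\pi(v_0e_0\dots v_k)$.

This process has two readings. In the first, the Verifier keeps $w_k$ private and plays $e_k$ against $\pi$. In the second, she plays $w_k$ according to $\sigma$, and $v_{k+1}$ is drawn from $w_k$. The Refuter then privately draws $e_k=e$ with probability $\lambda_{v_k,w_k}(e)\,e(v_{k+1})/w_k(v_{k+1})$ and passes it to $\pi$.

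In each reading, the conditional law of the private draws given the visible history does not depend on the opponent's strategy. Conditioning on the visible history therefore gives ordinary strategies $\sigma^\circ$ and $\hat\pi$ with the same law on traces. All the distributions involved are countably supported. \qed
\end{proof}

Consequently, $v\in\Cl(E)$ always has an extreme witness. Also, a bound that $\pi$ guarantees against all extreme strategies is guaranteed by $\hat\pi$ against all strategies.

\begin{lemma}\label{lem:approx}
On $[0,\infty)^V$ the map $T_N$ is a monotone $(1-1/N)$-contraction. Its fixed point $x_N$ lies in $[0,N]^V$, is continuous and nondecreasing in $N$, and tends to $\mu T$. Moreover, $\|z-x_N\|\le N\|T_Nz-z\|$ for all $z\in[0,\infty)^V$.
\end{lemma}

\begin{proof}
Each coordinate of $\min(N,Tx)$ is built by finitely many minima and maxima from constants and maps $x\mapsto b+w\cdot x$, with $w$ a distribution. It is therefore monotone and nonexpansive. This gives the contraction property, and the stated inequality follows by the triangle inequality. Taking $z=x_{N'}$ and letting $N\to N'$ proves continuity.

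For $N\le N'$ we have $T_N\le T_{N'}\le T$. Iterating from $0$ gives $x_N\le x_{N'}\le\mu T$. Let $x^*=\lim_N x_N$. Passing to the limit in $x_N=T_Nx_N$ gives $x^*=Tx^*$, so $x^*=\mu T$. \qed
\end{proof}

\begin{lemma}\label{lem:ver}
Some extreme strategy $\sigma^*$ satisfies $\Ex^{\sigma^*,\pi}_v[g]\ge\mu T(v)$ for all $\pi$ and $v$.
\end{lemma}

\begin{proof}
For each integer $N\ge2$, make the following choice at each vertex $v$.
\begin{itemize}
\item If $Ix_N(v)>Lx_N(v)$, choose a set $E_v$ with $v\in\Cl(E_v)$ that attains $Ix_N(v)$. Then $v\notin E_v$, because $Tx_N(v)>0$ implies $x_N(v)<Tx_N(v)=\min_{E_v}x_N$.
\item Otherwise choose ``step'', together with an extreme move $w_v$ attaining $Lx_N(v)$ if $v\in V_\Vf$.
\end{itemize}
There are finitely many families of choices, so one of them occurs for infinitely many $N$. Fix it. Let $T'x(v)$ be $\min_{E_v}x$ in the first case. In the second case let it be $r(v)+w_v\cdot x$ if $v\in V_\Vf$, and $Lx(v)$ if $v\in V_\Rf$. For those infinitely many $N$, the vector $x_N$ is the fixed point of the monotone contraction $T'_N=(1-1/N)\min(N,T')$.

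The strategy $\sigma^*$ plays in stages and forgets the past when a stage begins. A stage that begins at a ``step'' vertex $v$ lasts one move, which is $w_v$ if $v\in V_\Vf$. In any other stage, beginning at $v$, the Verifier follows an extreme witness of $v\in\Cl(E_v)$ until $E_v$ is visited. Every stage lasts at least one move.

Put $y(v)=\inf_\pi\Ex_v^{\sigma^*,\pi}[g]$. Conditioning on the first stage gives $y\ge T'y$. For a single step this follows from $g(v\rho)=r(v)+g(\rho)$. Any other stage almost surely either ends in $E_v$, having collected nonnegative rewards, or never ends and produces an unfair trace, on which $g=\infty$.

Hence $y\ge T'_Ny$, and by induction $y\ge(T'_N)^k(0)$ for all $k$. So $y\ge x_N$ for infinitely many $N$, and $y\ge\mu T$ by Lemma~\ref{lem:approx}. \qed
\end{proof}

\begin{lemma}\label{lem:ref}
If $x\ge Tx$, then some strategy $\pi^*$ satisfies $\Ex_v^{\sigma,\pi^*}[g]\le x(v)$ for all $\sigma$ and $v$.
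\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extreme}, it suffices to consider extreme $\sigma$.

For each finite value $c$ of $x$, let $X_c=\{v\mid x(v)=c\}$. Build an arena $\mathcal H_c$ on $X_c\cup\{\top\}$, where $\top$ is a new absorbing vertex. A Refuter vertex keeps its successors in $X_c$, and gains $\top$ if it has a successor with $x<c$. It has some successor because $x\ge Lx$. A Verifier vertex keeps its extreme moves supported in $X_c$, and its other extreme moves are replaced by $\Delta_\top$. Let $W$ be the set of traces that visit $\top$ infinitely often or have a suffix in $\Phi$.

\emph{The Refuter ensures $W$ almost surely from every vertex of $\mathcal H_c$.} Suppose not. By Fact~A, some $\sigma$ ensures $\neg W$ almost surely from some $v\in X_c$. Along histories consistent with $\sigma$, the move $\Delta_\top$ is never played by the Verifier, and no Refuter vertex with an edge to $\top$ is met. So if $\sigma$ is used in the original arena, the play can leave $X_c$ only by a Refuter move into $E=\{y\mid x(y)>c\}$.

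Given any $\pi$ in the original arena, obtain $\pi'$ in $\mathcal H_c$ by redirecting its moves out of $X_c$ to legal moves. Every finite history inside $X_c$ is at least as likely under $\pi'$ as under $\pi$. The inequality extends to Borel subsets of $X_c^\omega$, so
\[\Pb_v^{\sigma,\pi}(X_c^\omega\cap\Phi)\le\Pb_v^{\sigma,\pi'}(W)=0.\]
Thus $v\in\Cl(E)$, and $c=x(v)\ge Ix(v)\ge\min_Ex>c$, a contradiction. Let $\pi_c$ be an almost-sure winning strategy in $\mathcal H_c$.

\emph{The strategy.} The Refuter plays in phases. In a phase that starts in $X_c$, he applies $\pi_c$ to the history of that phase. When $\pi_c$ selects $\top$, he moves to a successor with $x<c$. Call a move of either player \emph{leaving} if its support is not contained in $X_c$. After a leaving move a new phase starts, even if the next vertex happens to lie in $X_c$.

Let $x(v)<\infty$. Every move played satisfies $r(v_k)+w_k\cdot x\le x(v_k)$. For the Verifier this follows from $x\ge Lx$. For the Refuter it holds by construction, since $r$ vanishes on $V_\Rf$. So $x$ stays finite, and $x(v_k)+\sum_{i<k}r(v_i)$ is a nonnegative supermartingale. This gives $\Ex[f]\le x(v)$.

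The sequence $x(v_k)$ is also a nonnegative supermartingale. It takes finitely many values, so it is almost surely eventually constant. Each leaving move changes it with probability at least $1/D$. Hence there are almost surely finitely many leaving moves, and some phase is infinite.

Given the history at which a phase starts, the phase is distributed as a play of $\mathcal H_c$ under $\pi_c$, cut when $\top$ is reached. The probability that it is infinite and outside $\Phi$ is therefore zero. There are countably many such histories, and $\Phi$ is prefix-independent. So $\Phi$ holds almost surely, and $\Ex[g]=\Ex[f]\le x(v)$. \qed
\end{proof}

\proofof{Theorem~\ref{thm:main}}
Against a fair strategy, $g=f$ almost surely. By Lemma~\ref{lem:ver}, $\sigma^*$ guarantees $\mu T(v)$, so $\mu T(v)\le\sup\inf\le\inf\sup$. This settles the case $\mu T(v)=\infty$. Otherwise apply Lemma~\ref{lem:ref} to $x=\mu T$. Since $\Ex_v^{\sigma,\pi^*}[g]$ is finite for every $\sigma$, the strategy $\pi^*$ is fair from $v$, and it guarantees $\Ex[f]\le\mu T(v)$. \qed

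\proofof{Corollary~\ref{cor:source}}
Let $\pi_U$ choose successors uniformly. It is memoryless and fair. Let $\sigma$ be pure and memoryless. In the Markov chain of $(\sigma,\pi_U)$, the vertex $\err$ is reachable from everywhere. Otherwise the vertices that cannot reach it form a nonempty closed set. A memoryless strategy that follows a shortest path from $v_{\mathrm{in}}$ to that set, and agrees with $\sigma$ on it, would contradict the hypothesis.

This has two consequences. First, the finite Markov decision process given by $\pi_U$ and the extreme moves is absorbed in $\err$ under every pure memoryless strategy. Its expected absorption time is thus bounded over all strategies, so $\val$ is finite by Theorem~\ref{thm:main}. Second, $\sigma$ fails almost surely against every fair $\pi$, because $\Inf(\rho)$ is almost surely closed in the chain above.

We have $\val(\err)=0$ and $\val\ge L\val$. Also $\val\le L\val$, since the Refuter can play an optimal fair strategy after the first move, choosing a successor of least value if that move is his. So $\val$ is a fixed point of the functional of~\cite{source}.

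Let $x$ be any fixed point of that functional, so that $x\le Lx$ and $x(\err)=0$. Let $\sigma$ be a pure memoryless strategy that attains $Lx$. Then $x(v_k)+\sum_{i<k}r(v_i)$ is a submartingale. Against a fair $\pi$, the bounded sequence $x(v_k)$ tends to $0$ almost surely. Hence $\Ex_v^{\sigma,\pi}[f]\ge x(v)$, and $x\le\val$. \qed

\proofof{Theorem~\ref{thm:alg}}
The \emph{weight} of an integer polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative. A nonzero integer polynomial $p$ of degree $d$ and weight at most $B$ has no root $N\ge B$, and
\begin{equation}\label{eq:poly}
N^d/2\le|p(N)|\le BN^d\qquad\text{for }N\ge2B.
\end{equation}

\emph{Step 1: one rational function.} For each $N\ge2$ and each $v$, we have $\min(N,Tx_N(v))=b_v+w_v\cdot x_N$, where $(b_v,w_v)$ is $(N,0)$, or $(0,\Delta_y)$ for some $y$, or $(r(v),e)$ for some $e\in K^\circ(v)$. So $x_N$ solves one of finitely many systems
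\[
Nx(v)-(N-1)\,w_v\cdot x=(N-1)\,b_v\qquad(v\in V).
\]
Each system is nonsingular for all $N\ge2$, since the matrix with rows $w_v$ is substochastic. Multiply each row by the denominator of $w_v$. Its entries, including the right-hand side, become integer polynomials in $N$ of total weight at most $3D+2D^2\le5D^2$.

Fix $v$. By Cramer's rule, for every $N$ the number $x_N(v)$ equals $p(N)/q(N)$ for one of finitely many pairs $(p,q)$. Here $p$ and $q$ have weight at most $H$, and $q$ has no root in $[2,\infty)$.

Two distinct rational functions $p/q$ and $\tilde p/\tilde q$ of this family agree nowhere on $[2H^2,\infty)$, since $p\tilde q-\tilde pq$ is nonzero and has weight at most $2H^2$. By continuity of $x_N$, the subsets of this interval on which $x_N(v)$ agrees with each function are closed. They are disjoint, finite in number, and cover the interval. The interval is connected, so a single pair $(p,q)$ gives $x_N(v)=p(N)/q(N)$ for all $N\ge2H^2$.

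\emph{Step 2: the limit.} Let $d=\deg q$ and $N\ge2H^2$. If $\deg p>d$, then by Lemma~\ref{lem:approx} and~\eqref{eq:poly},
\begin{equation}\label{eq:inf}
\val(v)=\infty\quad\text{and}\quad x_N(v)\ge N/(2H).
\end{equation}
Otherwise $\val(v)=\alpha/\beta$, where $\alpha$ and $\beta$ are the coefficients of $N^d$ in $p$ and $q$. Both have absolute value at most $H$. The polynomial $\beta p-\alpha q$ has degree less than $d$ and weight at most $2H^2$. Hence
\begin{equation}\label{eq:fin}
0\le\val(v)-x_N(v)\le4H^2/N.
\end{equation}

\emph{Step 3: the algorithm.} At a rational point $x$, we compute $Lx$ by linear programming. As $\Cl$ is monotone, the maximum defining $Ix$ can be restricted to $E=\emptyset$ and the sets $\{y\mid x(y)\ge x(y')\}$ for $y'\in V$. So $n+1$ oracle calls suffice to evaluate $T_N$.

Take $N=32H^4$, and apply Fact~B to $z\mapsto T_N(Nz)/N$ with $\varepsilon=1/(8H^2N^2)$. By Lemma~\ref{lem:approx}, the output $z$ satisfies $\|Nz-x_N\|\le1/(8H^2)$. If $\val(v)=\infty$, then $Nz(v)>H+1$ by~\eqref{eq:inf}. Otherwise $|Nz(v)-\val(v)|\le1/(4H^2)$ by~\eqref{eq:fin}, so $Nz(v)\le H+1$. Distinct fractions with denominators at most $H$ differ by at least $1/H^2$, so continued fractions recover $\val(v)$. Since $\log H$ is polynomial in the input size, so is the running time. \qed

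\proofof{Theorem~\ref{thm:closure}}
\emph{The fixed point is contained in $\Cl(E)$.} Let $Y=\nu Y.\mu X.\Psi(Y,X)$. Put $X_0=\emptyset$ and $X_{j+1}=\Psi(Y,X_j)=\bigcup_iZ_{j,i}$, where $Z_{j,i}$ is the $i$th inner fixed point. Then $Y=\bigcup_jX_j$. The \emph{rank} of $v\in Y$ is the lexicographically least $(j,i)$ with $v\in Z_{j,i}$.

A vertex of rank $(j,i)$ is not in $X_j$. If it is outside $E$, it therefore lies in $\APre(Y,X_j)$ or in $\Pre(Z_{j,i})\setminus G_i$. At her vertices the Verifier plays a fixed move that witnesses the first membership if it holds, and the second otherwise. The play then stays in $Y$ until $E$ is visited. Almost surely, the support of her move at each vertex of $J=\Inf(\rho)$ lies in $J$.

Suppose that such a trace avoids $E$ and lies in $\Phi$. Let $(j,i)$ be the least rank in $J$. If a vertex of $J$ of this rank were in $\APre(Y,X_j)$, then $J$ would meet $X_j$: through the Verifier's move, through a live edge, or because all successors lie in $X_j$. This contradicts minimality. So all these vertices lie in $\Pre(Z_{j,i})\setminus G_i$, which forces $i\ge1$, and each is followed by a vertex of rank at most $(j,i)$. The trace thus eventually keeps rank $(j,i)$ and avoids $G_i$. This contradicts $\rho\in\Phi$.

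\emph{$\Cl(E)$ is contained in the fixed point.} Put $Y=\Cl(E)$ and $X=\mu X.\Psi(Y,X)$. It suffices to prove $Y\subseteq X$. Note that $E\cup\APre(Y,X)\subseteq X$. Suppose that $v\in U=Y\setminus X$, and let $\sigma$ be an extreme witness of $v\in\Cl(E)$.

Consider a history from $v$ that is consistent with $\sigma$ and avoids $E$ before its last vertex. It ends in $Y$, since by prefix independence the continuation of $\sigma$ is again a witness. No vertex of $U$ is in $\APre(Y,X)$. So, along such histories, every move of $\sigma$ at a vertex of $U$ is supported in $U$. Likewise, every Refuter vertex of $U$ that is met has all its successors in $Y$, has some successor in $U$, and has all its live successors in $U$.

Let the Refuter choose uniformly among the successors in $U$. The play stays in $U$, so it avoids $E$, and it almost surely respects the live edges. Almost surely, each Verifier vertex of $J=\Inf(\rho)$ has an extreme move supported in $J$, and each Refuter vertex of $J$ has all its successors in $J\cup X$. Thus $J\subseteq\Pre(J\cup X)$.

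If $J\cap G_i=\emptyset$, then $J\cup X$ is contained in its image under the $i$th inner map. This gives $J\subseteq\Psi(Y,X)=X$, which is impossible as $J\subseteq U$. So $\Phi$ holds almost surely, contradicting the choice of $\sigma$.

The formula is evaluated with $O((k+1)n^3)$ applications of $\Pre$ and $\APre$. Theorem~\ref{thm:alg} then gives the values. \qed

\proofof{Theorem~\ref{thm:sided}}
By Theorem~\ref{thm:main}, the value under any assumption is $\inf_\pi\sup_\sigma\Ex^{\sigma,\pi}[g]$, since the supremum is infinite for an unfair $\pi$. If a play fails, extend its run in $A'$ by a fixed scheduler. Each coupling has second marginal $\mu'$. Therefore, given the history up to the start of any round, the rest of the run is distributed as under some scheduler of $A'$.

\emph{$\val_\Phi\ge\val_{\Box\Diamond G}$.} Let $Q$ be the set of runs in $\Theta$ without milestone transitions. Let $h(s')$ be the supremum, over schedulers, of the probability of $Q$ from $s'$. Regard transitions as vertices and redirect milestone transitions to a losing sink. Then $Q$ becomes a prefix-independent condition, so the supremum is attained by Fact~A. Hence $h(s')=1$ exactly when $s'\in Z$.

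Fix $\sigma$ and $\pi$. Let $Q_j$ be the event that the run from round $j$ on lies in $Q$, and let $s'_k$ be the state of $A'$ at the start of round $k$. For $k\ge j$ we have $Q_j\subseteq Q_k$. So the conditional probability of $Q_j$ at the start of round $k$ is at most $h(s'_k)$. By L\'evy's zero--one law, it tends to $1$ almost surely on $Q_j$. As $A'$ is finite, almost surely on $Q_j$ we have $s'_k\in Z$ for all large $k$.

By (i), every non-failing trace with $g_\Phi<\infty$ lies in some $Q_j$. Failing traces satisfy $\Box\Diamond G$. Hence $g_{\Box\Diamond G}\le g_\Phi$ almost surely.

\emph{$\val_\Phi\le\val_{\Box\Diamond G}$.} Follow any strategy that is fair for $\Box\Diamond G$ until $G$ is first visited, which happens almost surely. If this is at $(s,s')$ with $s'\in Z$, then challenge only on side~2, following a scheduler that witnesses $s'\in Z$. Use the same scheduler to extend the run after a failure. The remaining run lies in $Q$ almost surely. So no further milestone is collected, and the trace either fails or lies in $\Phi$ by (ii) and prefix independence. The new strategy is fair for $\Phi$ and guarantees at least as small a bound as the old one.

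If $\Theta$ is a Streett condition, Fact~C computes $Z$ in the system with the losing sink. Theorem~\ref{thm:closure} then computes $\val_{\Box\Diamond G}$. \qed

\proofof{Theorem~\ref{thm:np}}
\emph{Membership.} A certificate contains an integer $N\ge2$ and a rational vector $x\ge0$ with $x(v_{\mathrm{in}})>q$ and $x\le T_Nx$. These conditions imply $x\le x_N\le\val$. Conversely, let $\val(v_{\mathrm{in}})>q$, and let $q'$ be the denominator of $q$. A finite value exceeds $q$ by at least $1/(Hq')$. By~\eqref{eq:inf} and~\eqref{eq:fin}, we can take the least integer $N>\max(4H^3q',2Hq)$ and $x=x_N$. Both have polynomial size.

The inequality $x(v)\le T_Nx(v)$ is checked either through $Lx(v)$, by linear programming, or through a guessed set $E$ together with a certificate of $v\in\Cl(E)$. Once $E$ is made absorbing, $\Diamond E\cup\neg\Phi$ is a Rabin condition. By Lemma~\ref{lem:extreme} and Fact~C, a choice of one extreme move per Verifier vertex is such a certificate. It has polynomial size and is checked in polynomial time in the resulting Markov decision process.

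\emph{Hardness.} Take a CNF formula with nonempty clauses. We use actions $a,b,m_1,m_2$, a fault $F_\ell$ for each literal $\ell$, and milestones $m_1^2,m_2^2$. All transitions are Dirac, and a list of actions or targets stands for one transition per item. The specification has states $s_C,s_L,t,t_1,t_2$, with $s_C$ initial:
\begin{align*}
&s_C\xrightarrow{a}s_L,t && s_C\xrightarrow{b}s_C && s_L\xrightarrow{a}s_L,t_1,t_2 && s_L\xrightarrow{b}s_C\\
&t\xrightarrow{a,b}t && t_1\xrightarrow{a,b,m_1}t && t_2\xrightarrow{a,b,m_2}t.
\end{align*}
The implementation has a state for each clause $C$, with the first clause initial, a state for each literal $\ell$, and states $u_1,u_2,u_3$:
\begin{align*}
&C\xrightarrow{a}\ell\ \ (\ell\in C) && C\xrightarrow{a}u_2 && C\xrightarrow{b}C\\
&\ell\xrightarrow{a}\ell,u_1,u_2 && \ell\xrightarrow{b}C\ \ (\text{all }C) && \ell\xrightarrow{F_\ell}u_3,\quad\ell\xrightarrow{F_{\neg\ell}}\ell\\
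&u_1\xrightarrow{a,b,m_1}u_2 && u_2\xrightarrow{a,b,m_2}u_2 && u_3\xrightarrow{a,b,m_1,m_2}u_3.
\end{align*}

\emph{If the formula is satisfiable, the value is at least $1$.} Call a pair \emph{good} if the Verifier can ensure that every fair trace from it contains a milestone. The following pairs are good.
\begin{itemize}
\item $(t,u_2)$ and all pairs $(s,u_3)$. Every challenge other than a milestone can be answered within these pairs, and a milestone label stays enabled.
\item $(t_2,u_2)$, $(t_1,u_1)$ and $(t,u_1)$. Every challenge is a milestone or leads to $(t,u_2)$.
\item All pairs $(t,C)$ and $(t,\ell)$. The label $a^1$ stays enabled, and the Verifier answers it with $u_2$. Every other challenge leads to one of these pairs or to a pair listed above.
\end{itemize}
Fix a satisfying assignment. At $(s_C,C)$, the Verifier answers $s_C\xrightarrow{a}s_L$ with a true literal of $C$, answers $s_C\xrightarrow{a}t$ with $u_2$, and answers every $a^2$ with $t$. At $(s_L,\ell)$, she answers $a$ on either side by matching the targets $s_L$ with $\ell$, $t_1$ with $u_1$, and $t_2$ with $u_2$. She answers $b$ arbitrarily.

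A trace that meets no good pair stays among the pairs $(s_C,C)$ and the pairs $(s_L,\ell)$ with $\ell$ true. If it is fair, it plays $a^1$ infinitely often, so it visits some $(s_L,\ell)$ infinitely often. It must then play $F_\ell$. This fault is enabled only at $\ell$ and at the false literal $\neg\ell$. So it is played at $\ell$, which leads to the good pair $(s_L,u_3)$, a contradiction. Hence every fair trace contains a milestone.

\emph{If the formula is unsatisfiable, the value is $0$.} Consider the game in which the Refuter repeatedly names a clause, starting with the first, and the Verifier names a literal in it. She wins if some $\ell$ is named infinitely often and $\neg\ell$ only finitely often. This is a Rabin condition. As the formula is unsatisfiable, each pure memoryless strategy of hers picks complementary literals in two clauses, and it loses when the Refuter alternates between them. By Fact~C and determinacy, the Refuter has a winning strategy.

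In the masking game he repeats the following. At $(s_C,C)$ he plays $b^1$ and then $s_C\xrightarrow{a}s_L$, and the Verifier selects a literal $\ell$. At $(s_L,\ell)$ he plays $F_{\neg\ell}$, then $s_L\xrightarrow{a}s_L$, then $\ell\xrightarrow{a}\ell$. Finally he plays $\ell\xrightarrow{b}C'$, where $C'$ is the clause prescribed by his winning strategy.

The Verifier can deviate only to $(t_i,\ell)$ or $(s_L,u_i)$ with $i\in\{1,2\}$. At $(t_i,\ell)$ the challenge $m_i^1$ has no answer. At $(s_L,u_i)$ the challenge $s_L\xrightarrow{a}t_1$ forces $(t_1,u_2)$, where $m_1^1$ has no answer. In both cases the trace fails without a milestone, and it is fair.

If she never deviates, then $a^1,a^2,b^1,b^2$ are played infinitely often, and no label of $m_1$ or $m_2$ is ever enabled. If $F_\ell$ is enabled infinitely often, then $\ell$ or $\neg\ell$ is visited infinitely often. By the choice of clauses both are, and $F_\ell$ is played each time $\neg\ell$ is selected. So the trace is fair and contains no milestone. \qed

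\end{document}
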